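# How Far Must a Resource See to Beat the Optimal Distribution Rule in Cost-Sharing Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal distribution rule of Chandan, Paccagnan and Marden is chosen without looking at the system it will control. This paper asks how much of that system one must inspect to do better. We consider resource costs $c(j)=j^d$ with $d>1$, arbitrary action sets, and any number of agents, at most $\Delta$ of which have access to each resource. Every resource may choose its own anonymous distribution rule after inspecting the system up to distance $R$. We show that the critical radius is $\Theta(\Delta^{1-1/d})$. Well below it, the worst-case price of anarchy is asymptotically that of the optimal uninformed rule, even with identifiers, shared randomness and unlimited computation. Well above it, there exist designs that approach the Poisson moment guaranteed by the best known fully informed taxes; this existence proof is nonconstructive. The two guarantees differ for every $d>1$, by a factor that is unbounded in $d$.

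## I. Introduction

Large multiagent systems are often controlled by assigning cost functions to the agents and letting them settle at an equilibrium. The appeal of this approach is that no one needs a complete description of the system. For cost-sharing games, Chandan, Paccagnan and Marden [1] showed that the best distribution rule solves a linear program whose only inputs are the base cost function and the number of agents.

A designer who knows the entire system can obtain a better guarantee by tailoring the rule to each resource [4]–[6]. Engineered systems usually lie between these extremes. A resource can find out which agents might use it, what alternatives they have, who competes for those alternatives, and so on. Each further step takes one round of communication.

We determine, up to a constant factor, how many steps are needed before this information improves the price of anarchy. The answer is a power of the number of agents that can share a resource.

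### A. Problem Formulation

Fix a real $d>1$ and let $c(j)=j^d$. An *instance* consists of $n$ agents, finitely many resources $r$ with values $v_r\ge0$, and an action set $\mathcal A_i$ for each agent $i$, whose elements are sets of resources. Agents and resources have distinct integer names. If $|a|_r$ agents select $r$ in allocation $a$, the system cost is
$$C(a)=\sum_r v_r\,c(|a|_r).$$
We write $a^{\rm opt}$ for a minimizer and assume $C(a^{\rm opt})>0$.

Each resource receives a distribution rule $f_r:\mathbb N\to\mathbb R_{\ge0}$, which need not be monotone or budget-balanced. Agent $i$ incurs
$$J_i(a)=\sum_{r\in a_i}F_r(|a|_r),\qquad F_r(j)=v_r\,c(j)f_r(j).$$
We call the numbers $F_r(j)$ *prices*. An *equilibrium* is a pure Nash equilibrium. One always exists [10].

In [1], all resources use one rule $f$, and $\mathrm{PoA}(f;n)$ is the supremum of $C(a)/C(a^{\rm opt})$ over equilibria of $n$-agent instances. Our two benchmarks are
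$$\rho_d=\sup_n\inf_f\mathrm{PoA}(f;n),\qquad B_d=\mathbb E[\mathrm{Poi}(1)^d].$$
For integer $d$, $B_d$ is the $d$-th Bell number.

Let $N_r$ be the set of agents with an action containing $r$. The *degree* of an instance is $\max_r|N_r|$. Two agents are adjacent if they belong to a common $N_r$.

**Definition 1 (View).** The *record* of an agent lists its name, its action set and the values of the resources in its actions. The view $\mathcal V_i(t)$ is the set of records of agents within distance $t$ of agent $i$. The view $\mathcal V_r(t)$ is the set of records of agents within distance $t$ of $N_r$.

**Definition 2 (Design).** A *design of radius $R$* chooses $f_r$ as a function of the name $r$, the view $\mathcal V_r(R)$, the number $n$, and a random seed shared by all resources. Its *ratio* on an instance is the expected cost of the worst equilibrium, divided by $C(a^{\rm opt})$.

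Let $\mathrm{PoA}^*(\Delta,R)$ be the infimum, over designs of radius $R$, of the supremum of this ratio over instances of degree at most $\Delta$. The number of agents is unrestricted. Since a design may ignore its view, $\mathrm{PoA}^*(\Delta,R)\le\rho_d$.

### B. Our Contributions

For fixed $d>1$, the results are the following.

- If $\Delta\to\infty$ and $R=o(\Delta^{1-1/d})$, then $\mathrm{PoA}^*(\Delta,R)\to\rho_d$. For $n$ agents and unrestricted degree, the same limit holds up to a radius of order $\log n/\log\log n$ (Theorem 1).
- For $R\ge\Delta^{1-1/d}$, there is a deterministic design with price of anarchy at most $B_d+O(\Delta^{1-1/d}/R)$ (Theorem 2).
- We have $\rho_d>B_d$, and $\rho_d/B_d\ge2^{\Omega(d/\log d)}$ as $d$ grows (Theorem 3). Every guarantee strictly between the two has critical radius $\Theta(\Delta^{1-1/d})$ (Corollary 1).

### C. Related Works

The program of [1] was extended to taxes in congestion games in [2], and similar taxes were found independently in [3]. These rules use no information about the action sets. With the whole instance available, the guarantee $B_d$ was obtained for $d=2$ in [4], for integer $d$ in [5], and for general convex costs in [6], which also proves that a better approximation is NP-hard. The numerical closeness of the two guarantees for small $d$ is noted in [2], [6].

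Other forms of partial information include knowledge of the resources but not of their users [12], and limited observation of other agents' actions [13]. We know of no published bounds on the radius needed to improve on [1].

Our views are those of the LOCAL model of distributed computing. Kuhn, Moscibroda and Wattenhofer [7] proved lower bounds of $\Omega(\log\Delta/\log\log\Delta)$ and $\Omega(\sqrt{\log n/\log\log n})$ rounds for approximating matchings and vertex covers, where $\Delta$ is the graph degree. Bounds of that kind concern algorithms that output a solution. A design outputs only prices, and the equilibrium may then carry information over any distance. We must therefore construct an inefficient equilibrium for whatever prices are chosen.

The lower bound uses the cyclic instances of [1], together with two familiar ideas: hiding a secret in the leading coefficient of a polynomial, and testing equality with the Hadamard code. The upper bound combines the taxes of [6], the minimax principle [11], and Burkholder's inequality [8].

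### D. An illustration of our main result

The table lists the two guarantees and the radius that separates them. The values of $\rho_d$ are those reported in [2], whose latency degree is our $d-1$.

| $d$ | $\rho_d$ | $B_d$ | Critical radius |
|---|---|---|---|
| 2 | 2.012 | 2 | $\Theta(\Delta^{1/2})$ |
| 3 | 5.101 | 5 | $\Theta(\Delta^{2/3})$ |
| 5 | 55.452 | 52 | $\Theta(\Delta^{4/5})$ |
| 7 | 967.533 | 877 | $\Theta(\Delta^{6/7})$ |

For quadratic costs and large $\Delta$, inspecting everything within $\Delta^{0.49}$ steps leaves the guarantee at about $2.012$. A sufficiently large multiple of $\sqrt\Delta$ steps brings it as close to $2$ as desired.

## II. Characterizing the Limits of a Small View

In this section we show that the rule of [1] remains asymptotically optimal among designs with much more information.

**Theorem 1.** *For every $d>1$ and $0<\rho<\rho_d$, there is $\delta>0$ such that:*

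i) *$\mathrm{PoA}^*(\Delta,R)\ge\rho$ whenever $R+1\le\delta\Delta^{1-1/d}$;*

ii) *for all large $n$, every design of radius $R\le\delta\log n/\log\log n$ has ratio greater than $\rho$ on some $n$-agent instance.*

The proof has two ingredients. The first, proved in the Appendix, is a fixed family of instances that defeats any prices chosen without knowing which member will be played.

**Lemma 1.** *For every $0<\rho<\rho_d$, there are an integer $n_0$, a finite set $\mathcal P$ of unit-value resources, and a finite family $(I_\omega)_{\omega\in\Omega}$ of $n_0$-agent instances on $\mathcal P$, with optimal costs $O_\omega\ge1$, with the following property. For any random prices $F$ on $\mathcal P$, some $\omega$ satisfies*
$$\mathbb E\,W_\omega(F)>\rho\,O_\omega,$$
*where $W_\omega(F)$ is the cost of the worst equilibrium of $I_\omega$ under $F$.*

The second ingredient forces most agents to agree on a secret that no small view reveals. Let $p$ be prime, let $m,T\ge1$, and put $q=p^m$. A *site* is a tuple $s=(s_1,\dots,s_T)$ of $m\times m$ matrices over $\mathbb F_p$. There are $Z=p^{m^2T}$ sites.

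Choose a *secret* $\sigma\in\mathbb F_p^m$. Let $\alpha_1,\dots,\alpha_T$ be independent, with $\alpha_t$ a uniformly random $\mathbb F_p^m$-valued function of $(s_{t+1},\dots,s_T)$. Define
$$b_T(s)=\sigma,\qquad b_{t-1}(s)=s_t\,b_t(s)+\alpha_t(s).$$
Thus $b_t$ depends only on $s_{t+1},\dots,s_T$.

For each $t\in[T]$ and nonzero $\xi\in\mathbb F_p^m$, partition the sites into *groups* of size $q$. A group $\Gamma$ is obtained from a fixed base site by adding $w\xi^\top$ to its $t$-th matrix, for all $w\in\mathbb F_p^m$. Write $w(s)$ for the coordinate of $s$ in $\Gamma$. On $\Gamma$, the vector $b_t$ is constant, and
$$b_{t-1}(s)=z_\Gamma+\beta_\Gamma w(s),\qquad \beta_\Gamma=\xi^\top b_t, \tag{1}$$
for a constant vector $z_\Gamma$.

Create a *wire resource* $(t,\xi,\Gamma,\beta,z)$ for all $\beta\in\mathbb F_p$ and $z\in\mathbb F_p^m$. We call $(t,\xi,\Gamma,\beta_\Gamma,z_\Gamma)$ a *trap*.

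A *route* at $s$ is a sequence $u=(u_0,\dots,u_T)$ in $\mathbb F_p^m$ with $u_0=b_0(s)$. For every $t$ and $\xi$, with $\Gamma$ the group containing $s$, it uses the resources
$$\big(t,\xi,\Gamma,\beta,\;u_{t-1}-\beta w(s)\big),\qquad \beta\ne\xi^\top u_t .$$
These resources determine $u$. The route $(b_0(s),\dots,b_T(s))$ is *true*, and all others are *false*.

**Lemma 2.**

i) *True routes of distinct sites are disjoint, and each uses fewer than $Tpq$ resources.*

ii) *There are at most $TZ$ traps, and every false route uses at least $q/2$ of them.*

iii) *Fix a site $s^\circ$. The joint law of $b_0(s)$, over all sites $s$ that differ from $s^\circ$ in fewer than $T$ matrices, does not depend on $\sigma$.*

*Proof.* i) By (1), the last coordinate of a resource on a true route is $z_\Gamma+(\beta_\Gamma-\beta)w(s)$ with $\beta\neq\beta_\Gamma$. This determines $w(s)$, and hence $s$. Each route has $T(q-1)(p-1)$ resources.

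ii) There are $T(q-1)Z/q$ traps. Let $t$ be the first index with $u_t\ne b_t(s)$. There are $q-q/p\ge q/2$ vectors $\xi$ with $\xi^\top u_t\ne\xi^\top b_t(s)$. For each of them the route uses $\beta=\beta_\Gamma$, and by (1) that resource is the trap.

iii) Given $e\in\mathbb F_p^m$, set $e_T=e$ and $e_{t-1}(s)=(s_t-s_t^\circ)e_t(s)$. Replace $\sigma$ by $\sigma+e$, and $\alpha_t$ by $\alpha_t-s_t^\circ e_t$. This preserves the law of $(\alpha_1,\dots,\alpha_T)$ and, by downward induction, replaces $b_t$ by $b_t+e_t$. Finally,
$$e_0(s)=(s_1-s_1^\circ)\cdots(s_T-s_T^\circ)e$$
vanishes whenever $s_t=s^\circ_t$ for some $t$. ∎

We will let the secret select which instance of Lemma 1 is played. One difficulty remains. A false route could be unused in efficient equilibria and yet be cheap enough to destabilize the inefficient ones. To exclude this, we add a few agents, called guards, who would gain more from such a route than almost any other agent.

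*Proof of Theorem 1.* We show that there are constants $M$ and $\kappa\ge1$, depending only on $d$ and $\rho$, with the following property. If
$$q^{d-1}\ge\kappa\,p\,T^d, \tag{2}$$
then every design of radius $R<T$ has ratio greater than $\rho$ on an instance with $MZ$ agents and degree at most $Mq$.

**Step 1: the instance.** Choose $\rho_1\in(\rho,\rho_d)$ and apply Lemma 1 to $\rho_1$. Put $U=c(n_0)|\mathcal P|$, which bounds every system cost in every $I_\omega$. Fix $\varepsilon\in(0,1)$ with $\varepsilon(4U+\rho)<\rho_1-\rho$, and set
$$V=n_0\rho(U+1)/\varepsilon,\qquad D=\lceil1/\varepsilon\rceil .$$
For an integer $Q$, let $\Lambda=(\Omega\sqcup[n_0])\times[Q]^D$ be the set of *labels*. Give the labels distinct binary codes of length $\ell=\lceil\log_2|\Lambda|\rceil$. Since $\ell=O(\log Q)$, we can fix $Q$ so that
$$1+Dn_0\ell V\le\varepsilon Q. \tag{3}$$
Taking $\kappa$ large ensures $q\ge|\Lambda|$, so we may identify $\Lambda$ with a subset of $\mathbb F_p^m$. The secret will always lie in $\Lambda$.

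Each site has $Q$ *cells*. Cell $h$ contains $n_0$ agents, a copy $\mathcal P_h$ of $\mathcal P$, and resources $x_{h,j,k}$ of value $V$ for $j\in[n_0]$ and $k\in[\ell]$. The site also has $2\ell$ *guards*, indexed by $(k,\tau)\in[\ell]\times\{0,1\}$. This makes $M=Qn_0+2\ell$ agents per site. Each wire resource has value $1/(TpqM^d)$.

A label permits the following *private actions*, on the resources of the agent's own site.

- Under $(\omega,S)$ with $\omega\in\Omega$, the agents of each cell $h$ have the actions of $I_\omega$ on $\mathcal P_h$.
- Under $(j,S)$ with $j\in[n_0]$, the first $j-1$ agents of each cell $h$ must take $\mathcal P_h$. Its $j$-th agent takes either $\mathcal P_h$ or one singleton $\{x_{h,j,k}\}$, $k\in[\ell]$. The others take $\emptyset$.
- Under either kind of label, guard $(k,\tau)$ takes $\emptyset$ if the $k$-th bit of the label is $\tau$. Otherwise it takes $\{x_{h,j,k}: h\text{ occurs in }S,\ j\in[n_0]\}$.

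An action of an agent is the union of a route $u$ at its site, with $u_T\in\Lambda$, and a private action permitted to it by the label $u_T$. The degree is at most $Mq$.

By Lemma 2 i), true routes cost at most $1$ per site. The guards then cost at most $Dn_0\ell V$ per site. Hence (3) gives
$$C(a^{\rm opt})\le ZQ(U+1)\ \text{ for every }\sigma,\qquad C(a^{\rm opt})\le ZQ(O_\omega+\varepsilon)\ \text{ for }\sigma=(\omega,S). \tag{4}$$

Suppose that a design of radius $R<T$ has ratio at most $\rho$ on all these instances. Expectations below include the functions $\alpha_t$ and the seed.

The record of an agent at $s$ depends on $\sigma$ and the $\alpha_t$ only through $b_0(s)$. The sites of adjacent agents differ in at most one matrix. Lemma 2 iii) therefore yields:

> $(\ast)$ At each site, the joint law of the prices of the non-wire resources does not depend on $\sigma$.

**Step 2: most sites follow their true route.** Let $a$ be a worst equilibrium, with ties broken in a fixed order. Call a site *clean* if all its agents use the true route, and let $\theta$ be the fraction of sites that are not clean. By Lemma 2 ii), the total load on traps is at least $\theta Zq/2$. Convexity and (2) give
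$$C(a)\ge\frac{TZ}{TpqM^d}\Big(\frac{\theta q}{2T}\Big)^d\ge\frac{\kappa Z\theta^d}{(2M)^d}.$$
By (4), $(\mathbb E\theta)^d\le\rho Q(U+1)(2M)^d/\kappa$. Fix $\kappa$ large enough that $\mathbb E\theta\le\varepsilon/n_0$ for every secret.

**Step 3: most resources $x_{h,j,k}$ have high prices.** Call cell $h$ *$j$-underpriced* if
$$\min_kF_{x_{h,j,k}}(1)<\sum_{r\in\mathcal P_h}F_r(j),$$
and *sound* if this holds for no $j$.

Take a secret $(j,S)$. In a $j$-underpriced cell of a clean site, some $x_{h,j,k}$ is in use, since otherwise the $j$-th agent would move to one. Such a cell costs at least $V$. By (4), a uniformly random cell of a uniformly random site is therefore $j$-underpriced with probability at most
$$\rho(U+1)/V+\varepsilon/n_0=2\varepsilon/n_0.$$
By $(\ast)$, this bound holds under every secret. A random cell is thus sound with probability at least $1-2\varepsilon$.

**Step 4: choosing the secret.** Let $F$ be the prices on $\mathcal P_h$ in a random cell. By $(\ast)$, their law does not depend on the secret. Lemma 1 provides $\omega$ with $\mathbb EW_\omega(F)>\rho_1O_\omega$. From now on, let $\sigma=(\omega,S)$ with $S$ uniform in $[Q]^D$. By $(\ast)$, $S$ is independent of the non-wire prices at any given site.

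Put $\Pi_h=\sum_{j\le n_0}\sum_{r\in\mathcal P_h}F_r(j)$. Call cell $h$ *covered* if some sound cell $h'$ of the same site occurs in $S$ and has $\Pi_{h'}\ge\Pi_h$.

Order the sound cells of a site by decreasing $\Pi_h$. The $i$-th is uncovered with probability at most $(1-i/Q)^D$, and these numbers sum to at most $Q/(D+1)\le\varepsilon Q$. Hence a random cell is covered and lies in a clean site with probability at least $1-4\varepsilon$.

**Step 5: an inefficient equilibrium.** In every covered cell of every clean site, replace the private actions in $a$ by a worst equilibrium of $I_\omega$ under that cell's prices. Keep all routes. We claim that the resulting allocation $a'$ is an equilibrium.

Loads change only on the sets $\mathcal P_h$ of modified cells, and only the agents of cell $h$ have access to $\mathcal P_h$. It therefore suffices to check an agent of a modified cell $h$.

Let $\gamma(u)$ be the change in its payment for wire resources if it alone switches to route $u$. Because the site is clean, $\gamma(u)$ is the same for all agents of the site. It is also the same in $a$ and in $a'$.

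- Suppose $u_T=\sigma$. In $a$, the agent could have switched to $u$ and kept its private action, so $\gamma(u)\ge0$. In $a'$, its private action is a best response among those permitted by $\sigma$. The deviation is not profitable.
- Suppose $u_T\ne\sigma$. Choose a bit $k$ in which the two labels differ, and let $\tau$ be that bit of $u_T$. Guard $(k,\tau)$ is the only user of its private resources, and it could drop all of them by switching to $u$. Since $a$ is an equilibrium and $h$ is covered,
$$\gamma(u)\ge\sum_{h'\text{ in }S}\ \sum_{j\le n_0}F_{x_{h',j,k}}(1)\ge\Pi_h,$$
where each cell occurring in $S$ is counted once. The agent pays at most $\Pi_h$ for its private action in $a'$, so this deviation is not profitable either.

This proves the claim. By Step 4, the choice of $\varepsilon$, and $O_\omega\ge1$,
$$\mathbb E\,C(a')\ge ZQ(\rho_1O_\omega-4\varepsilon U)>\rho\,ZQ(O_\omega+\varepsilon).$$
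Together with (4), this contradicts the assumed ratio.

**Step 6: parameters.** For i), take $p=2$, $T=R+1$, and $q$ the largest power of two with $Mq\le\Delta$. With $\delta=(2\kappa(2M)^{d-1})^{-1/d}$, the hypothesis gives $\Delta\ge2M$, so $q\ge2$. Since $q>\Delta/(2M)$, condition (2) holds.

For ii), take $m=\lceil(d+2)/(d-1)\rceil$, $T=1+\lfloor\log n/(2m^2\log\log n)\rfloor$, and a prime $p\in[T,2T]$. Then $q^{d-1}\ge p^{d+2}\ge T\cdot pT^d$, so (2) holds for large $n$. Moreover $MZ\le n^{1/2+o(1)}$. Add agents whose only action is $\emptyset$ until there are $n$, which affects none of the steps above. This proves ii) for any $\delta\le1/(2m^2)$. ∎

## III. Optimizing the Price of Anarchy with a Larger View

We now show that the radius in Theorem 1 i) has the right order. Put $K_d=\max\{d-1,\,1/(d-1)\}$. We use Burkholder's inequality [8]: if $g_0,\dots,g_k$ are the differences of a real martingale, with $g_0$ its initial value, and $\epsilon_0,\dots,\epsilon_k\in[-1,1]$ are constants, then
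$$\Big\|\sum_t\epsilon_tg_t\Big\|_d\le K_d\Big\|\sum_tg_t\Big\|_d. \tag{5}$$

**Theorem 2.** *Let $d>1$, let $\Delta,R\ge1$ be integers, and put $\eta=K_d\Delta^{1-1/d}/R$. There is a deterministic design of radius $R$ whose ratio on every instance of degree at most $\Delta$ is at most*
$$B_d\big(1+d\eta(1+\eta)^{d-1}\big).$$

*Proof.* Write $\lambda=1+d\eta(1+\eta)^{d-1}$ and $\phi(y)=\max\{y,y^d\}$.

A *fractional rule* assigns a probability distribution on $\mathcal A_i$ to each pair $(i,\mathcal V_i(R))$. On a given instance, let $y_r$ be the resulting expected load of $r$. This number is determined by $\mathcal V_r(R)$. We first find a fractional rule such that every instance of degree at most $\Delta$ satisfies
$$\sum_rv_r\phi(y_r)\le\lambda\,C(a^{\rm opt}). \tag{6}$$

**Step 1: a known distribution of instances.** Draw the instance from a finitely supported distribution, with one optimal allocation fixed for each instance. Let agent $i$ choose $t\in[R]$ uniformly and use the conditional law of $a_i^{\rm opt}$ given $\mathcal V_i(t)$. This is a fractional rule, because the view contains $\mathcal A_i$.

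Fix a resource name $r$ and condition on a value of $\mathcal V_r(0)$. This fixes $N_r$ and $v_r$. For $i\in N_r$ and $t\ge1$, the view $\mathcal V_i(t)$ determines $\mathcal V_r(t-1)$ and is determined by $\mathcal V_r(t)$. In particular, our conditioning does not alter the agents' conditional laws.

Let $\mathcal G_t$ and $\mathcal H_{i,t}$ be the $\sigma$-fields generated by $\mathcal V_r(t)$ and $\mathcal V_i(t)$. For each $i\in N_r$ we have the filtration
$$\mathcal G_0\subseteq\mathcal H_{i,1}\subseteq\mathcal G_1\subseteq\dots\subseteq\mathcal H_{i,R}\subseteq\mathcal G_R. \tag{7}$$
Let $X_i$ be the indicator of $r\in a_i^{\rm opt}$, and let $Y=\sum_{i\in N_r}X_i$. We compare
$$y_r=\frac1R\sum_{t=1}^R\sum_{i\in N_r}\mathbb E[X_i\mid\mathcal H_{i,t}]\qquad\text{with}\qquad \bar y_r=\frac1R\sum_{t=1}^R\mathbb E[Y\mid\mathcal G_{t-1}].$$

For each $i$, the sum $\sum_t\big(\mathbb E[X_i\mid\mathcal H_{i,t}]-\mathbb E[X_i\mid\mathcal G_{t-1}]\big)$ retains every second difference of the martingale of $X_i$ along (7). By (5), its norm is at most $K_d\|X_i\|_d$, whatever the value of $R$. Hölder's inequality and $\sum_iX_i^d\le Y^d$ now give
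$$\|y_r-\bar y_r\|_d\le\frac{K_d}R\sum_{i\in N_r}\|X_i\|_d\le\frac{K_d\Delta^{1-1/d}}R\|Y\|_d=\eta\|Y\|_d .$$

Jensen's inequality gives $\|\bar y_r\|_d\le\|Y\|_d$. Since $\phi$ is convex and $Y$ is an integer, it also gives $\mathbb E\phi(\bar y_r)\le\mathbb EY^d$. The function $\phi(y)-y$ is convex, with right derivative in $[0,dy^{d-1}]$, and $\mathbb Ey_r=\mathbb E\bar y_r$. Therefore
$$\mathbb E\phi(y_r)\le\mathbb E\phi(\bar y_r)+d\,\|y_r\|_d^{d-1}\|y_r-\bar y_r\|_d\le\lambda\,\mathbb EY^d .$$
Multiplying by $v_r$, removing the conditioning and summing over $r$ proves (6) in expectation.

**Step 2: all instances at once.** A finite family of instances involves finitely many views, so its fractional rules form a compact convex set. The difference between the two sides of (6) is a continuous convex function of the rule. By Step 1 and the minimax theorem, one rule satisfies (6) on the whole family.

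The set of all fractional rules is a product of simplices, and so it is compact. Each instance imposes a closed condition, and any finitely many of these conditions can be met together. Hence one rule meets them all.

**Step 3: from expected loads to prices.** This step uses the taxes of [6], written in the integral form known from Stein's method [9]. Let $\partial c(k)=c(k+1)-c(k)$ and $P(y)=\mathbb Ec(\mathrm{Poi}(y))$. For $j\ge1$ define, with independent summands,
$$\Phi_y(j)=\int_0^1\mathbb E\,\partial c\big(\mathrm{Bin}(j-1,u)+\mathrm{Poi}(y(1-u))\big)\,du,$$
and set $\Phi_y(0)=0$. Since $c$ is increasing and convex, $\Phi_y$ is nonnegative and nondecreasing. Differentiating $\mathbb Ec\big(\mathrm{Bin}(j,u)+\mathrm{Poi}(y(1-u))\big)$ in $u$ and integrating over $[0,1]$ gives
$$j\Phi_y(j)-y\Phi_y(j+1)=c(j)-P(y),\qquad j\ge0. \tag{8}$$

The design sets $f_r(j)=\Phi_{y_r}(j)/c(j)$. At an equilibrium $a$, no agent gains by drawing an action from its fractional rule. Summing these inequalities and using monotonicity,
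$$\sum_rv_r|a|_r\Phi_{y_r}(|a|_r)\le\sum_rv_ry_r\Phi_{y_r}(|a|_r+1).$$
By (8), $C(a)\le\sum_rv_rP(y_r)$.

In view of (6), it remains to check that $P(y)\le B_d\phi(y)$. For $y\le1$, this follows from $P(0)=0$ and $P''(y)=\mathbb E\,\partial^2c(\mathrm{Poi}(y))\ge0$. For $y\ge1$, thinning $\mathrm{Poi}(y)$ with retention probability $1/y$ gives $\mathrm{Poi}(1)$, so Jensen's inequality yields $B_d\ge P(y)/y^d$. ∎

Step 2 shows that the required information is present in the view. It does not provide an efficient way to compute the design.

## IV. Comparing the Two Guarantees

Theorems 1 and 2 identify a threshold only if the two benchmarks differ. We now verify this for every exponent.

**Theorem 3.** *For every $d>1$, $\rho_d>B_d$. Moreover, as $d\to\infty$,*
$$\rho_d/B_d\ge2^{(1-\ln2-o(1))\,d/\ln d}.$$

*Proof.* We use weights of the kind familiar from load balancing on identical machines (see [2], [3]). Given $l_0,l_1,\ldots\in\{1,2\}$, put $\theta_j=l_0\cdots l_{j-1}/j!$.

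By [1, Thm. 1], any nonnegative weights $\theta(a,x,b)$ on triples with $1\le a+x+b\le n$ that satisfy
$$\sum\theta(a,x,b)\big[af(a+x)c(a+x)-bf(a+x+1)c(a+x+1)\big]\le0$$
give $\mathrm{PoA}(f;n)\ge\sum\theta\,c(a+x)\big/\sum\theta\,c(b+x)$.

Assign weight $\theta_j$ to $(j,0,l_j)$ for $j<K$, and weight $\theta_K$ to $(K,0,0)$. Since $j\theta_j=l_{j-1}\theta_{j-1}$, the constraint holds with equality for every $f$. Letting $K\to\infty$,
$$\rho_d\ge\frac{\sum_j\theta_j\,j^d}{\sum_j\theta_j\,l_j^d}. \tag{9}$$
If all $l_j=1$, the numerator is $eB_d$ and the denominator is $e$.

Now change a single $l_k$, with $k\ge1$, to $2$. The numerator increases by at least $(k+1)^{d-1}/k!$, and the denominator by at most $2^d/k!$. For large $k$ the quotient of these bounds exceeds $B_d$, so $\rho_d>B_d$.

For the second claim, let $k$ be least with $k!\ge2^d$, so that $k=(\ln2+o(1))d/\ln d$. Take $l_j=2$ exactly when $j\ge k$. The denominator in (9) is at most $e+e^2$.

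Let $j_0=\lfloor d/\ln d\rfloor$. For $1\le j<j_0$ and large $d$, consecutive terms of $\sum_j j^d/j!$ have ratio
$$\frac{(1+1/j)^d}{j+1}\ge \frac{e^{d/(j+1)}}{j+1}\ge\ln d\ge2.$$
The terms with $j\ge j_0$ thus carry at least half of that sum. Since $\theta_j\ge2^{j-k}/j!$, the numerator in (9) is at least $2^{j_0-k-1}eB_d$. ∎

**Corollary 1.** *Fix $d>1$ and $\rho\in(B_d,\rho_d)$. As $\Delta\to\infty$, the least $R$ with $\mathrm{PoA}^*(\Delta,R)\le\rho$ is $\Theta(\Delta^{1-1/d})$.*

*Proof.* Apply Theorem 1 i) to a number in $(\rho,\rho_d)$, and Theorem 2 with a sufficiently small constant $\eta$. ∎

## V. Conclusions

For power costs and unrestricted action sets, the distribution rule of [1] cannot be improved by any fixed amount until resources see to a distance of order $\Delta^{1-1/d}$. A radius of the same order suffices to approach the guarantee $B_d$ of fully informed taxes. The lower bound uses actions containing many resources, and a number of agents at least exponential in the radius. We have not determined the threshold for singleton actions, for prices that depend on the user's identity, or as a function of $n$ alone.

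## References

[1] R. Chandan, D. Paccagnan, and J. R. Marden, "Optimal price of anarchy in cost-sharing games," arXiv:1903.06288, 2019.

[2] D. Paccagnan, R. Chandan, B. L. Ferguson, and J. R. Marden, "Optimal taxes in atomic congestion games," arXiv:1911.09806.

[3] A. Skopalik and V. Ravindran Vijayalakshmi, "Improving approximate pure Nash equilibria in congestion games," arXiv:2007.15520.

[4] I. Caragiannis, C. Kaklamanis, and P. Kanellopoulos, "Taxes for linear atomic congestion games," *ACM Trans. Algorithms*, 2010.

[5] V. Bilò and C. Vinci, "Dynamic taxes for polynomial congestion games," *ACM Trans. Econ. Comput.*, 2019.

[6] D. Paccagnan and M. Gairing, "In congestion games, taxes achieve optimal approximation," arXiv:2105.07480.

[7] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "Local computation: Lower and upper bounds," *J. ACM*, 2016.

[8] D. L. Burkholder, "Boundary value problems and sharp inequalities for martingale transforms," *Ann. Probab.*, 1984.

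[9] A. D. Barbour, "Stein's method and Poisson process convergence," *J. Appl. Probab.*, 1988.

[10] R. W. Rosenthal, "A class of games possessing pure-strategy Nash equilibria," *Int. J. Game Theory*, 1973.

[11] A. C. Yao, "Probabilistic computations: Toward a unified measure of complexity," in *Proc. FOCS*, 1977.

[12] G. Christodoulou, V. Gkatzelis, M. Latifian, and A. Sgouritsa, "Resource-aware protocols for network cost-sharing games," arXiv:2007.03751.

[13] V. Singh and P. N. Brown, "Deriving the pure price of anarchy for networked resource allocation games," arXiv:2609.12077.

## Appendix

*Proof of Lemma 1.*

**Step 1: one instance for all common rules.** Choose $n_0$ with $\inf_f\mathrm{PoA}(f;n_0)>\rho$. Consider the inequalities
$$\rho\,c(b+x)-c(a+x)+aF(a+x)-bF(a+x+1)\ge0$$
in the unknown $F\in\mathbb R_{\ge0}^{n_0}$, one for each triple of nonnegative integers with $1\le a+x+b\le n_0$. Terms with coefficient zero are omitted.

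As in [1], a solution would give $\mathrm{PoA}(F/c;n_0)\le\rho$. To see this, let $a$, $x$, $b$ count the agents using a resource only at an equilibrium, in both allocations, and only at the optimum. Then sum over resources with weights $v_r$ and apply the equilibrium conditions.

The system is therefore infeasible. Farkas' lemma provides $\theta(a,x,b)\ge0$ with
$$\sum_{a+x=j}a\,\theta\le\sum_{a+x=j-1}b\,\theta\quad(j\in[n_0]),\qquad\sum\theta\,\big[c(a+x)-\rho\,c(b+x)\big]>0. \tag{10}$$
The first conditions define a rational cone. We may thus take $\theta$ integral, and scale it so that the last sum exceeds $\rho$.

For each triple, create $\theta(a,x,b)$ rings of $n_0$ unit-value resources, indexed modulo $n_0$. Agent $i$ has two actions, $e_i$ and $o_i$. In each ring, $e_i$ contains positions $i+1,\dots,i+a+x$, and $o_i$ contains positions $i+a+1,\dots,i+a+x+b$. In addition, $o_i$ contains one unit-value *slack* resource of its own. Let $G$ be the number of ring resources.

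By (10) and the scaling, $C(e)>\rho\,C(o)$. Also, for each $i$, the resources of $e_i\setminus o_i$ can be paired with distinct ring resources of $o_i\setminus e_i$ whose load in $e$ is exactly one smaller.

**Step 2: the family.** Choose large integers $H$, $K$ and $A$, in this order. Let $\mathcal P=\mathcal P'\sqcup\mathcal P''$ with $|\mathcal P'|=A$ and $|\mathcal P''|=2HA$. The family has two kinds of members.

- *Tests.* For $j\in[n_0]$, $j-1$ agents must take $\mathcal P'$, one agent takes either $\mathcal P'$ or any half of $\mathcal P''$, and the rest take $\emptyset$. The optimal cost is at most $Ac(n_0)$.
- *Copies.* For $0\le k<K$, replace every resource of Step 1 by $L=K^{2k+1}$ copies. Embed the ring copies in $\mathcal P'$ and the slack copies in $\mathcal P''$, injectively and in every possible way. The optimal cost is at most $LC(o)$.

In each member some agent has only nonempty actions, so $O_\omega\ge1$. Suppose, for a contradiction, that $\mathbb EW_\omega(F)\le\rho O_\omega$ for all members.

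**Step 3: the tests bound average prices.** Let $\mu$ be the $HA$-th smallest of the prices $F_r(1)$, $r\in\mathcal P''$. Call $F$ *regular* if
$$\sum_{r\in\mathcal P'}F_r(j)\le HA\mu\qquad\text{for all }j\in[n_0].$$
If this fails for $j$, the choosing agent in test $j$ strictly prefers the cheapest half of $\mathcal P''$ to $\mathcal P'$. Every equilibrium then costs at least $HA$. Hence $F$ is regular with probability at least $1-n_0\rho c(n_0)/H$.

If $F$ is regular and $\mu=0$, then $e$ is an equilibrium in every copy. If $F$ is regular and $\mu>0$, rescale the prices so that $\mu=1$, which does not change the equilibria. For such $F$, let $Y_j=F_r(j)$ with $r$ uniform in $\mathcal P'$, so that $\mathbb E_rY_j\le H$. Define
$$D_k(F)=\sum_{j\le n_0}\mathbb E_r\big[\min(Y_j,K^{2k+2})-\min(Y_j,K^{2k})\big],$$
and put $D_k(F)=0$ for all other $F$. The sum over $k$ telescopes and is at most $n_0H$. Fix $k$ with $\mathbb E_FD_k\le n_0H/K$, and let $L=K^{2k+1}$.

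**Step 4: $e$ is usually an equilibrium.** Place all copies independently and uniformly in their respective sets. For $A$ large, the placement is injective with probability at least $1-1/K$.

Fix a regular $F$ with $\mu=1$, and an agent $i$. By the pairing in Step 1, its gain from switching to $o_i$ is at most
$$\sum_{\text{pairs}}(Y-Y')-\sum_{\text{its slack copies}}F_r(1).$$
There are at most $GL$ pairs. All variables are independent, and the two members of a pair are distributed as the same $Y_j$. The following four estimates hold.

1. By Markov's inequality, all the $Y$ are at most $LK$, except with probability at most $GH/K$.
2. The sum of $\min(Y,L/K)-\min(Y',L/K)$ has mean zero and variance at most $2GHL^2/K$. It is at most $L/8$, except with probability at most $128GH/K$.
3. The sum of $\min(Y,LK)-\min(Y,L/K)$ is nonnegative and has mean at most $GLD_k(F)$. It is at most $L/8$, except with probability at most $8GD_k(F)$.
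4. Each slack copy has price at least $1$ with probability at least $1/2$. By Chebyshev's inequality, the slack sum is at least $L/4$, except with probability at most $4/L\le4/K$.

Outside these exceptions, the gain is at most zero. Take a union bound over agents and average over $F$. The placement is injective and $e$ is an equilibrium with probability at least
$$1-\frac{n_0\rho c(n_0)}H-O\Big(\frac{n_0^2GH}K\Big).$$
For $H$ and then $K$ large, this exceeds $\rho C(o)/C(e)$. Some injective placement $\omega$ therefore has $\mathbb EW_\omega(F)>\rho LC(o)\ge\rho O_\omega$, which is a contradiction. ∎
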